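\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eo}{\mathsf{E}_0}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}^{\top}}
\newcommand{\tmin}{\underline{\theta}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dev}{dev}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Collapse and Cycling of Functional Spectral-Newton Forests\\ via Fictitious Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

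\begin{abstract}
The Functional Spectral-Newton Method (FSNM) learns a rank-$d$ approximation of a conditional expectation operator by accumulating regression trees. We ask what happens to the resulting forest in the long run, when the trees are not assumed to be accurate. In rank one, FSNM is exactly fictitious play in a game of identical interests whose strategies are trees. For finite split families and almost every joint law, the forest then collapses: the fitted kernel converges to the product of a single pair of trees. In rank $d$, with the per-iteration balancing used in practice, FSNM reproduces fictitious play in any bimatrix game $(A,B)$ with $\rank(A-B)\le d-1$, to any prescribed tolerance and for all time. Consequently, already in rank two, there are open sets of laws and initializations on which neither the kernel nor the loss converges for any step size in $(0,1/2]$. The size of the oscillation stays bounded away from zero as the step size decreases.
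\end{abstract}

\section{Introduction}\label{sec:intro}

For a random pair $(X,Y)$, consider the centered conditional expectation operator
\[
\Eo:L_0^2(P_Y)\to L_0^2(P_X),\qquad (\Eo g)(x)=\mathbb E[g(Y)\mid X=x].
\]
\citet{ramos} proposed FSNM to approximate its kernel by $\phi(x)^\top\psi(y)$, with $\phi$ and $\psi$ taking values in $\R^d$. The method alternates damped Newton steps on the two factors and estimates the conditional means in each step by regression trees. Each factor therefore becomes a forest. They prove descent and block stationarity provided the factors stay nondegenerate and the tree error stays below a fixed fraction of the current optimality gap. Their implementation also balances the factors at every iteration, a step their theory leaves out.

The procedure differs from ordinary boosting in one respect. A new tree is fitted to the whole conditional mean, and not to a residual. With trees of bounded size, the tree error need not shrink with the optimality gap, and the accuracy condition can fail. The behavior of the method is then unknown, which leads to our question:
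\begin{quote}
\emph{When single trees cannot represent the singular functions, what does the forest converge to, and does it retain anything that one tree could not provide?}
\end{quote}
We answer it by reading each forest as a mixed strategy in a two-player game. Our contributions are the following.
\begin{enumerate}
\item In rank one, FSNM is fictitious play with a common payoff, the correlation between two trees. The mean correlation between the trees of the two forests is nondecreasing, and its dispersion has a dimension-free $O(1/T)$ best-iterate rate. This holds for all split families, with no accuracy or uniform nondegeneracy assumption.
\item For finite split families and almost every law, the rank-one method eventually stops changing its partitions, and the kernel converges to a product of two trees. This can discard almost all of the dependence, even if the method starts at an essentially optimal sum of stumps.
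\item In rank $d$, FSNM with stumps simulates fictitious play in every game whose payoff matrices differ by rank at most $d-1$. From this we obtain robust cycles in rank two, with only four binary features on each side.
\end{enumerate}

\subsection{Related work}

\paragraph{Alternating spectral methods.}
Alternating conditional expectations is due to \citet{breiman}, and \citet{buja} studies it with linear smoothers. Trees are nonlinear smoothers, since the partition depends on the target. With unit step size and rank one, FSNM is an alternating maximization, monotone for the same reason as the generalized power method \citep{journee}. No forest is formed in that case. \citet{liu} analyze truncated orthogonal iteration for several sparse components, and \citet{oseledets} prove local convergence of relaxed alternating minimization with exact block solves. The greedy eigenvalue algorithms of \citet{cances} add corrections from a dictionary to the current iterate, and their Rayleigh quotients converge to an eigenvalue. These analyses do not cover damped refitting of the full target by an adaptive learner.

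\paragraph{Fictitious play.}
Fictitious play goes back to \citet{brown}. It approaches equilibrium in games of identical interests \citep{monderer}, and we use the same potential as that work. \citet{berger} shows that the alternating version reaches pure equilibria in nondegenerate finite ordinal potential games, and \citet{swenson} prove generic convergence to pure equilibria in continuous time. For stumps the strategy sets are finite, so Berger's argument can be combined with our Proposition~\ref{prop:game} to give collapse. Larger trees produce whole spheres of strategies, which our proof handles. Cycles in general games were found by \citet{shapley}. Our cyclic game closes up a staircase of increasing payoffs, a device used by \citet{panageas} to prove slow convergence. Boosting has a classical link to zero-sum games between a learner and a weighting of the data \citep{freund}. The game here is played between two forests. To our knowledge, both its identification and the simulation theorem are new.

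\medskip
Section~\ref{sec:background} specifies the algorithm, and Section~\ref{sec:game} constructs the game. Section~\ref{sec:theory} states the main results and Section~\ref{sec:examples} gives two examples. Proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

Write $L^2_0$ for the mean-zero functions in $L^2$. We assume that $\Eo$ has a square-integrable kernel $\kappa_0$, which is the joint-to-product density ratio minus one. Its singular values satisfy $1\ge\sigma_1\ge\sigma_2\ge\cdots$. We identify kernels with operators through $(u\otimes v)g=\ip{g}{v}u$. The loss of a kernel $Z$ is
\[
L(Z)=\|Z\|^2-2\ip{\kappa_0}{Z}=\|\kappa_0-Z\|^2-\|\kappa_0\|^2,
\]
with the Hilbert--Schmidt norm and inner product.

Let $\mathfrak P_X$ be a family of finite measurable partitions of the domain of $X$ into cells of positive probability. For $\pi\in\mathfrak P_X$, let $U_\pi$ be the space of centered functions constant on its cells, and let $\Pi_\pi$ be the orthogonal projection onto $U_\pi$. A \emph{unit tree} is a unit vector in some $U_\pi$, and $\mathcal A_X$ is the set of unit trees. The best tree fit to $f\in L_0^2(P_X)$ is
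\[
T_Xf=\Pi_\pi f,\qquad \pi\in\arg\max_{\pi'\in\mathfrak P_X}\|\Pi_{\pi'}f\|.
\]
As in \citet{ramos}, we assume that the maximum is attained. Ties may be broken in any way. If $T_Xf\ne0$, then
\begin{equation}\label{eq:tree}
T_Xf=\ip{u}{f}\,u\quad\text{for some } u\in\arg\max_{u'\in\mathcal A_X}\ip{u'}{f}.
\end{equation}
Define $\mathfrak P_Y$, $V_\chi$, $\Pi_\chi$, $\mathcal A_Y$ and $T_Y$ in the same way, using $\chi$ for partitions on the $Y$ side. For binary features, \emph{stumps} are the partitions generated by one feature.

Fix a step size $\eta\in(0,1)$. An iteration of FSNM starts from a rank-$d$ kernel with singular value decomposition $\kappa_t=\sum_{l=1}^d s_l\,u_l\otimes v_l$. It forms the balanced factors $\phi_l=\sqrt{s_l}\,u_l$ and $\psi_l=\sqrt{s_l}\,v_l$, and sets
\begin{equation}\label{eq:fsnm}
\begin{aligned}
\psi^+&=(1-\eta)\psi+\eta\,\Sigma_\phi^{-1}\,T_Y(\Eo^*\phi),\\
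\phi^+&=(1-\eta)\phi+\eta\,\Sigma_{\psi^+}^{-1}\,T_X(\Eo\psi^+),
\qquad \kappa_{t+1}=\sum_{l=1}^d\phi_l^+\otimes\psi_l^+ .
\end{aligned}
\end{equation}
Here $\Sigma_\phi=\mathbb E[\phi(X)\phi(X)^\top]$, and one tree is fitted per coordinate. This is the practical algorithm of \citet[Section~3.3]{ramos} with the ridge set to zero. The finite-sample method is the case in which $P_{X,Y}$ is the empirical law. For $d=1$, balancing only rescales the factors and does not affect the kernels, so \eqref{eq:fsnm} is also the iteration studied in their convergence theorem.

\section{The forest as a mixed strategy}\label{sec:game}

\subsection{Alternating fictitious play}

Consider a game in which the $X$-player receives $A(u,v)$ and the $Y$-player receives $B(u,v)$. Mixed strategies are finitely supported probability measures, payoffs are extended bilinearly, and $[v]$ is the point mass at $v$.

\begin{definition}\label{def:play}
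A sequence $(p_k,q_k)_{k\ge0}$ is a \emph{$\zeta$-play} with weights $\theta_k\in(0,1)$ if, for even $k$,
\[
p_{k+1}=p_k,\qquad q_{k+1}=(1-\theta_k)q_k+\theta_k[v_k],\qquad B(p_k,v_k)\ge\sup_vB(p_k,v)-\zeta,
\]
and for odd $k$ the $X$-player moves in the same way, adding a strategy $u_k$ according to the payoff $A$. The play is \emph{exact} if $\zeta=0$. We write $z_k$ for the mixed strategy of the player who waits at step $k$.
\end{definition}

Iteration $t$ of FSNM will correspond to state $k=2t$. The weights will come from positive sequences $w_k$ and $c_k$ through
\begin{equation}\label{eq:weights}
w_{k+1}=(1-\eta)w_k+\eta c_k,\qquad \theta_k=\eta c_k/w_{k+1}.
\end{equation}

For an exact play with common payoff $A=B=h$, put $R_k=h(p_k,q_k)$. Let $G_k\ge0$ be the amount by which the mover's best-response payoff exceeds $R_k$, and define the \emph{dispersion}
\[
D_k=\iint|h(u,v)-R_k|\,p_k(du)\,q_k(dv).
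\]
Small gaps indicate an approximate equilibrium. The dispersion carries more information, since it is typically positive at a mixed equilibrium. When the weights stay away from zero, it too must vanish.

\begin{lemma}\label{lem:dispersion}
Consider an exact play with a common payoff that is bounded above, and with weights $\theta_k\ge\tmin>0$. Then $R_k$ is nondecreasing with a finite limit $R$, and
\[
\sum_{k\ge0}G_k\le\frac{R-R_0}{\tmin},\qquad
\sum_{k\ge1}D_k\le\frac{D_1}{\tmin}+\frac{6(R-R_0)}{\tmin^2}.
\]
\end{lemma}

\subsection{The rank-one game}

Take $\mathcal A_X$ and $\mathcal A_Y$ as strategy sets, with common payoff
\[
h(u,v)=\ip{u}{\Eo v}=\operatorname{Corr}\bigl(u(X),v(Y)\bigr).
\]
A mixed strategy $p$ defines a forest $\bar p=\int u\,p(du)$. Unit trees are closed under sign change, so every finite linear combination of trees is a positive multiple of such a forest.

\begin{assumption}[Rank-one initialization]\label{ass:init}
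We have $d=1$ and $\kappa_0^{\rm init}=w_0\,\bar p_0\otimes\bar q_0$, where $\kappa_0^{\rm init}$ is the starting kernel, $w_0>0$, and $R_0=h(p_0,q_0)>0$.
\end{assumption}

Any two initial forests with nonzero covariance meet this condition, after changing the sign of one if necessary. Set $w_-=\min\{w_0,R_0\}$ and $w_+=\max\{w_0,1/R_0\}$.

\begin{proposition}\label{prop:game}
Under Assumption~\ref{ass:init}, the iteration \eqref{eq:fsnm} is always well defined. Its normalized trees are the moves of an exact play of the game $(h,h)$, and the kernel after $t$ iterations is $w_{2t}\,\bar p_{2t}\otimes\bar q_{2t}$. The weights satisfy \eqref{eq:weights} with $c_k=(R_k+G_k)/\|\bar z_k\|^2$, and
\[
\theta_k\ge\tmin\coloneqq\eta R_0/w_+,\qquad 1-\theta_k\ge(1-\eta)w_-/w_+ .
\]
\end{proposition}

In rank one, then, the Newton preconditioner only sets the weight given to the next best response.

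\section{Theoretical Guarantees}\label{sec:theory}

We first treat rank one, where the common payoff forces the forest to collapse. We then show that additional coordinates can give the two players different payoffs.

\subsection{A monotone quantity in rank one}

Since $|h|\le1$, we have $D_1\le2$ and $R-R_0\le1$. Lemma~\ref{lem:dispersion} and Proposition~\ref{prop:game} immediately give the following.

\begin{theorem}\label{thm:monotone}
Under Assumption~\ref{ass:init}, for any law and any split families, the mean correlation $R_k$ is nondecreasing, and
\[
\sum_{k\ge0}G_k\le\frac1{\tmin},\qquad \sum_{k\ge1}D_k\le\frac{8}{\tmin^2}.
\]
In particular, $\min_{1\le k\le T}(G_k+D_k)\le9/(\tmin^2T)$.
\end{theorem}

The quantity $R_k$ is the covariance of the two factors divided by their total coefficient masses. The loss measures the factors by their $L^2$ norms, which averaging over different trees makes smaller than these masses. The loss can therefore benefit from a diverse forest, while $R_k$ never exceeds the correlation of the best pair of trees in the two forests.

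\subsection{Collapse to a single pair of trees}

Now let $\mathfrak P_X$ and $\mathfrak P_Y$ be finite. This covers trees of bounded size on categorical or binned features, and trees on a finite sample. For a pair of partitions, $\Pi_\pi\Eo\Pi_\chi$ is the centered operator of their contingency table.

\begin{assumption}[No ties]\label{ass:ties}
For every $(\pi,\chi)$ and every singular triplet $(s,u,v)$ of $\Pi_\pi\Eo\Pi_\chi$ with $s>0$, the value $s$ is simple, and
\[
\|\Pi_{\pi'}\Eo v\|\ne s\ \text{ for all }\pi'\ne\pi,\qquad
\|\Pi_{\chi'}\Eo^*u\|\ne s\ \text{ for all }\chi'\ne\chi .
\]
\end{assumption}

This condition depends only on the joint probability table of the common refinements of the two families.

\begin{proposition}\label{prop:generic}
For any fixed positive marginals, Lebesgue-almost every positive table satisfies Assumption~\ref{ass:ties}. Among all positive tables, those that violate it lie in a closed null set.
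\end{proposition}

\begin{theorem}[Collapse]\label{thm:collapse}
Let the split families be finite, and let Assumptions~\ref{ass:init} and~\ref{ass:ties} hold. For every $\eta\in(0,1)$, there are partitions $\pi$ and $\chi$ that are used at all sufficiently late iterations, and unit trees $u\in U_\pi$ and $v\in V_\chi$, such that
\[
\kappa_t\longrightarrow R\,u\otimes v,\qquad L(\kappa_t)\longrightarrow-R^2,\qquad R=\operatorname{Corr}\bigl(u(X),v(Y)\bigr)\ge R_0 .
\]
Moreover, $T_X(\Eo v)=Ru$ and $T_Y(\Eo^*u)=Rv$.
\end{theorem}

The limit is thus a fixed point of undamped alternating regression with one tree per side. Its loss is at least $-\varrho^2$, where $\varrho$ is the largest correlation between two trees. When all partitions with a given number of cells are allowed, $\varrho$ is the quantized maximal correlation studied by \citet{drach}. Because the exceptional set in Proposition~\ref{prop:generic} is closed, for almost every table the empirical law also satisfies Assumption~\ref{ass:ties} for all large sample sizes, almost surely.

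\subsection{Simulation of games in rank \texorpdfstring{$d$}{d}}

Rank one produces games with $A-B=0$. Each further coordinate allows one more unit of rank in $A-B$. Below, $|\cdot|$ is the Euclidean norm. The input $X$ takes values in $\{\pm1\}^{d-1+m}$ and its last $m$ features are called $X_1,\dots,X_m$. Likewise $Y\in\{\pm1\}^{d-1+n}$ has last features $Y_1,\dots,Y_n$.

\begin{theorem}[Simulation]\label{thm:simulation}
Let $A,B\in\R^{m\times n}$ satisfy $\rank(A-B)\le d-1$. Fix mixed strategies $p_0,q_0$ and a tolerance $\zeta>0$. There are constants $\lambda>0$ and $L_*$, a nonempty open set of laws with full support, and, for each of these laws, a nonempty open set of initial rank-$d$ kernels, with the following property. For every $\eta\in(0,1/2]$, the iteration \eqref{eq:fsnm} with stumps is always well defined, and:
\begin{enumerate}
\item[(i)] The stumps of coordinate $d$ split on features $Y_j$ and $X_i$ whose indices are the moves of a $\zeta$-play of $(A,B)$ from $(p_0,q_0)$. The weights satisfy \eqref{eq:weights} with $|w_0-1|\le\zeta$ and $\bigl|c_k-|z_k|^{-2}\bigr|\le\zeta$.
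\item[(ii)] For $k=2t$, the $d$-th singular component of the fitted kernel divided by $\lambda$ is within $\zeta$ of $w_k\bigl(\sum_ip_{k,i}X_i\bigr)\otimes\bigl(\sum_jq_{k,j}Y_j\bigr)$ in $L^2(P_X\otimes P_Y)$, and the loss $L_t$ after $t$ iterations satisfies
\[
\bigl|\lambda^{-2}L_t-L_*-\bigl(w_k^2|p_k|^2|q_k|^2-2w_k\bigr)\bigr|\le\zeta .
\]
\end{enumerate}
In addition, $|\sigma_d/\lambda-\sqrt{mn}|\le\zeta$, and the features $X_i$ have means and pairwise correlations at most $\zeta$ in absolute value.
\end{theorem}

In the construction, the first $d-1$ coordinates stay attached to strong singular directions, with which each $X_i$ has a small overlap. This overlap influences which stump best fits $\Eo\psi_d$. Balancing then removes it from $\phi_d$, so it does not influence the next stump on the $Y$ side. The two sides therefore rank their stumps by different payoffs, and the difference factors through the $d-1$ strong directions.

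\subsection{Cycles in rank two}

\begin{theorem}[Cycling]\label{thm:cycle}
Let $d=2$, let $X$ and $Y$ take values in $\{\pm1\}^4$, and use stumps. There is a nonempty open set of laws, and for each of them a nonempty open set of initial kernels, such that for every $\eta\in(0,1/2]$:
\begin{enumerate}
\item[(i)] For each $i\in\{1,2,3\}$, the second left singular function of the fitted kernel has absolute correlation at least $0.99$ with $X_i$ at infinitely many iterations. The three features have pairwise correlations at most $0.01$ in absolute value.
\item[(ii)] The losses satisfy $\limsup_tL_t-\liminf_tL_t\ge\sigma_2^2/25>0$.
\end{enumerate}
\end{theorem}

The law does not depend on $\eta$, so reducing the step size cannot remove the oscillation. Since the set of laws is open, it also contains the empirical law of a large sample with probability tending to one. The theorem is consistent with \citet{ramos}, whose descent result assumes accurate trees and does not cover repeated balancing.

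\section{Examples}\label{sec:examples}

\paragraph{The cost of collapse.}
Let both marginals be uniform on $\{\pm1\}^N$, and let
\[
\kappa_0=\sigma\,\phi^\star\otimes\psi^\star,\qquad
\phi^\star(x)=N^{-1/2}\sum_ix_i,\qquad \psi^\star(y)=N^{-1/2}\sum_jy_j,\qquad 0<\sigma<1/N.
\]
Use trees of depth at most $\ell\le N$. On a leaf, $\Pi_\pi\phi^\star$ equals $N^{-1/2}$ times the sum of the queried signs. Its squared norm is the mean depth divided by $N$, so $\varrho=\sigma\ell/N$. By Proposition~\ref{prop:generic}, there are arbitrarily small perturbations of this law with the same marginals and no ties. Start FSNM at $\sigma\phi^\star\otimes\psi^\star$, whose factors are sums of stumps. As the perturbation tends to zero, the initial loss is $-\sigma^2+o(1)$, while Theorem~\ref{thm:collapse} gives
\[
\lim_tL_t\ge-(\ell/N)^2\sigma^2-o(1).
\]
The method leaves an essentially exact solution and keeps at most a fraction $(\ell/N)^2+o(1)$ of the spectral energy.

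The unperturbed law shows that some no-tie condition is needed. With $\ell=1$, all $N$ stumps tie at every step, and breaking ties cyclically keeps them all in the forest.

\paragraph{A variant with a common payoff in every rank.}
Let the strategies be $\R^d$-valued trees whose coordinates share one partition from a finite family, and omit balancing. Replace the second moment of the forest by the mean second moment of its trees, $\bar\Sigma=\int\Sigma_\phi\,p(d\phi)$, and similarly for $q$. If these matrices are initially positive definite, they remain so. For a new tree $g$,
\[
\int L(\phi^\top g)\,p(d\phi)=\ip{g}{\bar\Sigma g}-2\ip{g}{\Eo^*\bar p}.
\]
The minimizer is $g=\bar\Sigma^{-1}\Pi_\chi\Eo^*\bar p$, where $\chi$ maximizes $\|\bar\Sigma^{-1/2}\Pi_\chi\Eo^*\bar p\|$. Adding these trees with weight $\eta$ is an exact play with common payoff $-L\le\|\kappa_0\|^2$. By Lemma~\ref{lem:dispersion}, the mean loss over pairs of trees is nonincreasing and convergent, and its dispersion is summable. This variant has a monotone objective in every rank, but that objective also gives no reward for diversity.

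\section{Conclusion}

In rank one, FSNM with inaccurate trees performs fictitious play with a common payoff, and its forest generically reduces to one pair of trees. Any gain from averaging different trees is then transient. In higher rank, balancing can split the common payoff in two, and the method inherits the cycles of general games.

Our results concern optimally fitted trees and zero ridge. Greedy tree growth is optimal for stumps but not in general. The collapse theorem requires finite split families, and the higher-rank theorems concern per-iteration balancing with $\eta\le1/2$. The cycling laws have widely separated singular values, and we have not optimized their constants. How often cycles occur on natural data remains open.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:game}}

\begin{proof}[Proof of Lemma~\ref{lem:dispersion}]
Bilinearity gives $R_{k+1}=R_k+\theta_kG_k$, which proves monotonicity and the first bound.

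Fix $k\ge1$. By symmetry, suppose that the $X$-player moves, and write $q=q_k=q_{k+1}$. Define
\[
\dev(p)=\int|h(p,v)-h(p,q)|\,q(dv).
\]
The mean absolute deviation of a random variable is twice the mean of its positive deviation. Hence
\[
\dev(p)\le2\bigl(\sup_vh(p,v)-h(p,q)\bigr).
\]
The $Y$-player moves at step $k+1$, so $\dev(p_{k+1})\le2G_{k+1}$. That player also moved at step $k-1$, against $p_{k-1}=p_k$, so $\dev(p_k)\le2(1-\theta_{k-1})G_{k-1}$. Since $\theta_k[u_k]=p_{k+1}-(1-\theta_k)p_k$, the triangle inequality yields
\[
\theta_k\dev([u_k])\le2G_{k+1}+2G_{k-1}.
\]
Using $h(u_k,q)=R_k+G_k$, we obtain
\begin{align*}
D_{k+1}&\le(R_{k+1}-R_k)+(1-\theta_k)D_k+\theta_k\bigl(\dev([u_k])+G_k\bigr)\\
&\le(1-\tmin)D_k+2(G_{k-1}+G_k+G_{k+1}).
\end{align*}
Summing gives $\tmin\sum_{k=1}^TD_k\le D_1+6\sum_{k\ge0}G_k$ for every $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
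Suppose that $k$ is even, $R_k\ge R_0$, and the factors are $\phi=a\bar p_k$ and $\psi=b\bar q_k$, with $a,b>0$ and $ab=w_k$. Balancing preserves this form, up to a common sign that does not affect the kernels. Put $\beta=R_k+G_k>0$. Then $\bar p_k\ne0$, and \eqref{eq:tree} gives $T_Y(\Eo^*\phi)=a\beta v_k$ for a best response $v_k$. Since $\Sigma_\phi=a^2\|\bar p_k\|^2$,
\[
a\psi^+=(1-\eta)w_k\bar q_k+\eta\frac{\beta}{\|\bar p_k\|^2}\,v_k=w_{k+1}\bar q_{k+1}.
\]
Also $R_{k+1}\ge R_k$. The odd steps are symmetric, so the representation follows by induction.

Since $\Eo$ is a contraction, $R_0\le\beta\le\|\bar z_k\|\le1$. Thus $R_0\le c_k\le1/R_0$, and \eqref{eq:weights} keeps $w_k$ in $[w_-,w_+]$. The two bounds follow from $\theta_k=\eta c_k/w_{k+1}$ and $1-\theta_k=(1-\eta)w_k/w_{k+1}$.
\end{proof}

\subsection{Rank-one proofs for Section~\ref{sec:theory}}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
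Fix the marginals. Positive tables correspond affinely to an open set of linear maps between the two spaces of centered functions on the common refinements. It therefore suffices to verify the condition almost surely when $\Eo$ is replaced by a standard Gaussian matrix $W$ in orthonormal bases.

The nonzero singular values of $\Pi_\pi W\Pi_\chi$ are almost surely simple. Fix one of its triplets $(s,u,v)$ and a partition $\pi'\ne\pi$. Then $U_{\pi'}\ne U_\pi$, and there are two cases.

If $U_{\pi'}\subsetneq U_\pi$, then $\|\Pi_{\pi'}Wv\|=s\|\Pi_{\pi'}u\|$. This equals $s$ only if $u\in U_{\pi'}$. By rotation invariance, the direction of $u$ is uniform in $U_\pi$, so that event has probability zero.

Otherwise, condition on $\Pi_\pi W$, which determines the triplet up to sign. Then $Wv=su+g$, where $g$ is standard Gaussian in $U_\pi^\perp$. The projection $\Pi_{\pi'}$ does not vanish on $U_\pi^\perp$, so $\|\Pi_{\pi'}(su+g)\|^2$ is a nonconstant polynomial in $g$. It equals $s^2$ with probability zero.

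The conditions on $\chi'$ are symmetric, and there are finitely many choices in total. This proves the first claim. By Fubini's theorem, the violating tables form a null set. This set is defined by a first-order formula in the table entries, so it is semialgebraic by the Tarski--Seidenberg theorem. A null semialgebraic set has lower dimension, and so does its closure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
All trees lie in fixed finite-dimensional spaces. Let $\pi_k$ be the partition of $u_k$ for odd $k$, and let $\chi_k$ be that of $v_k$ for even $k$. By Theorem~\ref{thm:monotone}, $R_k\to R\ge R_0>0$ and $G_k\to0$. At state $k\ge1$, the two players' best-response payoffs are $R_k+G_k$ and $R_{k-1}+G_{k-1}$. Hence
\begin{equation}\label{eq:br}
\max_uh(u,q_k)\to R,\qquad\max_vh(p_k,v)\to R .
\end{equation}
For a fixed lag $j\ge1$, Proposition~\ref{prop:game} shows that the weight of $u_k$ in $p_{k+j}$ is bounded below, uniformly in $k$. The nonnegative function $u\mapsto\max_{u'}h(u',q_{k+j})-h(u,q_{k+j})$ has $p_{k+j}$-mean tending to zero. Therefore
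\begin{equation}\label{eq:lag}
h(u_k,q_{k+j})\to R\qquad(k\to\infty,\ k\text{ odd}).
\end{equation}
This also holds for $j=0$, and the symmetric statement holds for $v_k$.

\paragraph{Step 1: pass to a limiting play.}
Take any sequence of even times tending to infinity. A diagonal argument gives a subsequence $k_n$ along which, for every $j\ge0$, the weight, forests and tree at step $k_n+j$ converge and the partition is eventually constant. Denote the limits by a superscript $j$.

For odd $j$ and any $l\ge j$, equations \eqref{eq:br} and \eqref{eq:lag} give
\[
\ip{u^j}{\Eo\bar q^{\,l}}=R\ge\|\Pi_{\pi^j}\Eo\bar q^{\,l}\|.
\]
Since $u^j$ is a unit vector in $U_{\pi^j}$, equality in Cauchy--Schwarz forces
\begin{equation}\label{eq:proj}
\Pi_{\pi^j}\Eo\bar q^{\,l}=Ru^j\qquad(l\ge j).
\end{equation}
In particular, two steps with the same partition have the same tree. For even $l>j$ we have $\bar q^{\,l+1}=(1-\theta^l)\bar q^{\,l}+\theta^lv^l$ with $\theta^l>0$. Applying \eqref{eq:proj} at $l$ and $l+1$, and then arguing symmetrically, gives
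\begin{equation}\label{eq:single}
\Pi_{\pi^j}\Eo v^l=Ru^j\quad(j\text{ odd},\ l>j\text{ even}),\qquad
\Pi_{\chi^j}\Eo^*u^l=Rv^j\quad(j\text{ even},\ l>j\text{ odd}).
\end{equation}

\paragraph{Step 2: the limiting play uses one pair.}
Choose partitions $\pi$ and $\chi$ that occur infinitely often in the limiting play, with trees $u$ and $v$. By \eqref{eq:single}, $(R,u,v)$ is a singular triplet of $\Pi_\pi\Eo\Pi_\chi$. For any odd $j$, the tree $v$ occurs after step $j$, so $\|\Pi_{\pi^j}\Eo v\|=R$. Assumption~\ref{ass:ties} gives $\pi^j=\pi$, and hence $u^j=u$. In the same way, $\chi^j=\chi$ and $v^j=v$ for every even $j$.

\paragraph{Step 3: return to the original play.}
If a partition changed infinitely often, we could apply Steps 1 and 2 along the times of change and obtain a contradiction. The partitions are therefore eventually constant. The same argument shows that $\|u_{k+2}-u_k\|$ and $\|v_{k+2}-v_k\|$ tend to zero. Every limit point of $(u_{k+1},v_k)$ is a singular pair of the final table with the simple singular value $R$. There are only two such pairs, and they are opposite, so the sequence converges to one of them, say $(u,v)$.

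Since $\theta_k\ge\tmin$, also $\bar p_k\to u$ and $\bar q_k\to v$. Thus $c_k\to R$ and $w_k\to R$, which proves convergence of the kernel and the loss. Finally, \eqref{eq:br} shows that $\pi$ and $\chi$ are optimal for $\Eo v$ and $\Eo^*u$, and Assumption~\ref{ass:ties} makes them the only optimal partitions.
\end{proof}

\subsection{Higher-rank proofs for Section~\ref{sec:theory}}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Put $r=d-1$ and $N=\max\{m,n\}$. Factor $A-B=\alpha C$ with $\alpha\in\R^{m\times r}$, $C\in\R^{r\times n}$ and $|C_{aj}|\le1/2$. We choose a large constant $M\ge1$ first and a small $\delta>0$ afterwards, and we set $\varepsilon=\delta^2$. Throughout, $M\delta$ is below a small constant depending only on $A,B,d$. The constants in $O(\cdot)$ depend only on $A,B,d$, and in particular not on $M$, $\delta$ or $\eta$. Indices $a$ range over $1,\dots,r$.

\paragraph{Step 1: the law.}
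Let the first $r$ features $e_1,\dots,e_r$ of $X$ be independent uniform signs. Conditionally on them, let the $X_i$ be independent signs with means $\delta\sum_a\alpha_{ia}e_a$. Then
\begin{equation}\label{eq:features}
X_i=\delta\sum_a\alpha_{ia}e_a+\sqrt{1-\delta^2|\alpha_i|^2}\;g_i,
\end{equation}
where $\alpha_i$ is row $i$ of $\alpha$ and the functions $e_a,g_i$ are centered and orthonormal. Let $Y=(f_1,\dots,f_r,Y_1,\dots,Y_n)$ be uniform. With $\mu_a=d-a$, define
\[
K=\varepsilon^{-1}K_0+K_1,\qquad K_0=\sum_a\mu_a\,e_a\otimes f_a,\qquad
K_1=\sum_{a,j}C_{aj}\,e_a\otimes Y_j+\sum_{i,j}(1+\delta B_{ij})\,g_i\otimes Y_j .
\]
For small $\lambda>0$, the density ratio $1+\lambda K$ defines a law of full support with these marginals. The iteration commutes with a common rescaling of $\Eo$ and the fitted kernel, so we divide both by $\lambda$.

Split each centered space into part $0$, spanned by the $e_a$ or the $f_a$, and its orthogonal complement, part $1$. Double subscripts denote the resulting operator blocks. We identify a mixed strategy $p$ with $\sum_ip_ig_i$ and $q$ with $\sum_jq_jY_j$. For a function $x$ or $y$ on the respective side, write $\one x=\sum_i\ip{x}{g_i}$ and $\one y=\sum_j\ip{y}{Y_j}$.

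\paragraph{Step 2: the induction hypothesis.}
Write the current rank-$d$ kernel as $Z=\varepsilon^{-1}K_0+\Delta$. Its Schur complement
\[
\Gamma=\Delta_{11}-\varepsilon\,\Delta_{10}\bigl(\diag(\mu)+\varepsilon\Delta_{00}\bigr)^{-1}\Delta_{01}
\]
has rank one. Our hypothesis at an even state $k$ is that $\Gamma=w_k\,\hat p\otimes\hat q$ with $\one\hat p=\one\hat q=1$, and that
\begin{equation}\label{eq:region}
\|\Delta_{00}\|,\ \|\Delta_{10}\|,\ \|\Delta_{01}\|,\ \|\hat p-p_k\|,\ \|\hat q-q_k\|\le M\delta,\qquad w_k\in[1/2,2N].
\end{equation}
For $k=0$, this holds with $|w_0-1|\le\zeta$ on a neighborhood of $\varepsilon^{-1}K_0+p_0\otimes q_0$ among rank-$d$ kernels. These are the initial kernels of the theorem.

Let $Z=\sum_ls_l\,u_l\otimes v_l$ be the singular value decomposition, and put $b_l=(1-\eta)s_lv_l+\eta T_Y(K^*u_l)$, so that $b_l=\sqrt{s_l}\,\psi_l^+$. Whenever the $b_l$ are independent, let $b_l^\vee$ be the dual basis of their span. Then \eqref{eq:fsnm} reads
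\begin{equation}\label{eq:kernelform}
\begin{gathered}
Z^+=(1-\eta)^2Z+\eta(1-\eta)H_1+\eta H_2,\\
H_1=\sum_lu_l\otimes T_Y(K^*u_l),\qquad H_2=\sum_lT_X(Kb_l)\otimes b_l^\vee .
\end{gathered}
\end{equation}
Rescaling an individual $b_l$ does not change $H_2$.

\paragraph{Step 3: the singular triplets.}
The nonzero singular values of $K_0$ are simple. First-order perturbation of $\varepsilon Z=K_0+\varepsilon\Delta$ gives
\[
\varepsilon s_a=\mu_a+\varepsilon\Delta_{aa}+O(\varepsilon^2),\qquad
u_a=e_a+\varepsilon\dot u_a+O(\varepsilon^2),\qquad
v_a=f_a+\varepsilon\dot v_a+O(\varepsilon^2),
\]
where $\Delta_{aa'}=\ip{e_a}{\Delta f_{a'}}$ and
\[
\dot u_a=\frac{\Delta_{10}f_a}{\mu_a}+\sum_{a'\ne a}\frac{\mu_a\Delta_{a'a}+\mu_{a'}\Delta_{aa'}}{\mu_a^2-\mu_{a'}^2}\,e_{a'},\qquad
\dot v_a=\frac{\Delta_{01}^*e_a}{\mu_a}+\sum_{a'\ne a}\frac{\mu_a\Delta_{aa'}+\mu_{a'}\Delta_{a'a}}{\mu_a^2-\mu_{a'}^2}\,f_{a'} .
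\]
In particular, $\ip{\dot v_a}{f_{a'}}$ is antisymmetric in $(a,a')$. Set $\mathbf U=\sum_a\mu_a\dot u_a\otimes f_a$ and $\mathbf V=\sum_a\mu_ae_a\otimes\dot v_a$. Their only nonzero blocks satisfy
\begin{equation}\label{eq:UV}
\mathbf U_{10}=\Delta_{10},\qquad\mathbf V_{01}=\Delta_{01},\qquad\mathbf U_{00}+\mathbf V_{00}=\Delta_{00}-\diag\Delta_{00},
\end{equation}
where $\diag\Delta_{00}$ is the diagonal part.

Write $(s,u,v)$ for the last triplet. Subtracting the first $r$ components from $Z$ gives $s\,u\otimes v=\Delta_{11}+O(\varepsilon)=\Gamma+O(\varepsilon)$. After a choice of sign,
\begin{equation}\label{eq:last}
u=\hat p/\|\hat p\|+O(\varepsilon),\qquad sv=w_k\|\hat p\|\,\hat q+O(\varepsilon).
\end{equation}
Taking part $0$ of $Z^*u=sv$ and of $Zv=su$, and using \eqref{eq:region}, yields
\begin{equation}\label{eq:small}
\varepsilon^{-1}K_0^*u=O(M\delta),\qquad\varepsilon^{-1}K_0v=O(M\delta).
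\end{equation}

\paragraph{Step 4: the $\psi$-update.}
Since $K^*u_a=\varepsilon^{-1}\mu_af_a+O(1)$, coordinate $a$ splits on $f_a$. Its coefficient is $\varepsilon^{-1}\mu_a\ip{u_a}{e_a}=\varepsilon^{-1}\mu_a+O(\varepsilon)$. For the last coordinate, \eqref{eq:last} and \eqref{eq:small} give
\[
\ip{u}{Kf_a}=O(M\delta),\qquad
\ip{u}{KY_j}=\|\hat p\|^{-1}\bigl(1+\delta(p_k^\top B)_j+O(M\delta^2)\bigr).
\]
Hence $T_Y(K^*u)=\beta Y_j$, where $j$ is an $O(M\delta)$-best response to $p_k$ for the payoff $B$, and $\beta=\|\hat p\|^{-1}+O(\delta)$. Thus
\begin{equation}\label{eq:H1}
H_1=\varepsilon^{-1}K_0+\mathbf U+\beta\,u\otimes Y_j+O(\varepsilon).
\end{equation}
Set $c_k=\|\hat p\|^{-2}$. Define $w_{k+1}$ and $\theta_k$ by \eqref{eq:weights}, and define $q_{k+1}$ by the move $j$. With $q'=(1-\theta_k)\hat q+\theta_kY_j$, we have $\|q'-q_{k+1}\|\le M\delta$ and
\begin{equation}\label{eq:b}
b\coloneqq b_d=(1-\eta)sv+\eta\beta Y_j=\|\hat p\|\,w_{k+1}q'+O(\delta).
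\end{equation}
In particular, $\|b\|$ and $\one b$ are bounded above and away from zero. After rescaling, the remaining vectors are
\[
b_a=f_a+\varepsilon(1-\eta)\dot v_a+O(\varepsilon^2).
\]

\paragraph{Step 5: the $\phi$-update.}
By antisymmetry, the Gram matrix of $b_1,\dots,b_r$ is $I+O(\varepsilon^2)$. The relation $v\perp v_a$ gives $\ip{f_a}{v}=-\varepsilon\ip{\dot v_a}{v}+O(\varepsilon^2)$. Therefore
\[
\ip{b_a}{b}=\varepsilon\gamma_a\|b\|^2+O(\varepsilon^2),\qquad
\gamma_a=(1-\eta)\ip{\dot v_a}{b-sv}/\|b\|^2 .
\]
The vectors $b_l$ are thus independent, with
\[
b_a^\vee=b_a-\varepsilon\gamma_ab+O(\varepsilon^2),\qquad b^\vee=b/\|b\|^2+O(\varepsilon).
\]

We have $Kb_a=\varepsilon^{-1}\mu_ae_a+O(1)$, and every other feature has inner product $O(\delta)$ with $e_a$. Coordinate $a$ therefore splits on $e_a$. Its coefficient is $\varepsilon^{-1}\mu_a+O(\varepsilon)$, because $\ip{f_a}{b_a}=1+O(\varepsilon^2)$ and $K_1b_a=O(\varepsilon)$.

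For the last coordinate, \eqref{eq:small} and \eqref{eq:b} give
\[
\frac{\ip{e_a}{Kb}}{\one b}=(Cq_{k+1})_a+O(M\delta),\qquad
\frac{\ip{g_i}{Kb}}{\one b}=1+\delta(Bq_{k+1})_i+O(M\delta^2).
\]
Combining these with \eqref{eq:features} and $B+\alpha C=A$, we find
\[
\frac{\ip{X_i}{Kb}}{\one b}=1+\delta(Aq_{k+1})_i+O(M\delta^2).
\]
Since $|(Cq_{k+1})_a|\le1/2$, no $e_a$ is selected. Hence $T_X(Kb)=\beta'X_i$, where $i$ is an $O(M\delta)$-best response to $q_{k+1}$ for the payoff $A$, and $\beta'=\one b+O(\delta)$. It follows that
\begin{equation}\label{eq:H2}
H_2=\varepsilon^{-1}K_0+(1-\eta)\mathbf V\Bigl(I-\frac{(b-sv)\otimes b}{\|b\|^2}\Bigr)+\beta'\,\frac{X_i\otimes b}{\|b\|^2}+O(\varepsilon).
\end{equation}

\paragraph{Step 6: closing the induction.}
Insert \eqref{eq:H1} and \eqref{eq:H2} into \eqref{eq:kernelform}. Part $0$ of each of $u$, $v$ and $b$ is $O(\varepsilon)$, and part $0$ of $X_i$ is $O(\delta)$. Using \eqref{eq:UV}, we obtain
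\begin{align*}
\Delta_{00}^+&=(1-\eta)^2\Delta_{00}+\eta(1-\eta)(\Delta_{00}-\diag\Delta_{00})+O(\eta\varepsilon),\\
\Delta_{10}^+&=(1-\eta)\Delta_{10}+O(\eta\varepsilon),\\
\Delta_{01}^+&=(1-\eta)^2\Delta_{01}+\eta\,\Delta_{01}\mathcal N+O(\eta\delta),
\qquad
\mathcal N=(1-\eta)\Bigl(I-\frac{b\otimes b}{\|b\|^2}+\frac{s\,v\otimes b}{\|b\|^2}\Bigr),
\end{align*}
where $\mathcal N$ is restricted to part $1$. The first two linear maps contract the Hilbert--Schmidt norm by $1-\eta$.

For the third, $\beta>0$ and $\ip{v}{Y_j}\ge-O(M\delta)$ imply $(1-\eta)s\le(1+O(M\delta))\|b\|$. Splitting a vector into its components along and orthogonal to $b$ gives $\|\mathcal N\|_{\rm op}\le\sqrt2+O(M\delta)\le1.45$. For $\eta\le1/2$,
\[
(1-\eta)^2+1.45\,\eta\le1-\eta/20 .
\]
All three blocks of $\Delta^+$ therefore have norm at most $(1-\eta/20)M\delta+O(\eta\delta)$. This is at most $M\delta$ if $M$ is large enough.

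Next, $\Delta^+-\Delta=O(\eta)$, so $\Gamma^+-\Gamma=\Delta_{11}^+-\Delta_{11}+O(\eta\varepsilon)$. The last block of \eqref{eq:kernelform}, together with \eqref{eq:last} and \eqref{eq:b}, gives
\begin{align*}
\Gamma^+&=(1-\eta)^2\Gamma+\eta(1-\eta)\frac{\hat p\otimes Y_j}{\|\hat p\|^2}+\eta\,\frac{g_i\otimes q'}{\|q'\|^2}+O(\eta\delta)\\
&=\Bigl((1-\eta)w_{k+1}\hat p+\frac{\eta}{\|q'\|^2}\,g_i\Bigr)\otimes q'+O(\eta\delta).
\end{align*}
Thus $\Gamma^+\ne0$. As $Z^+$ has rank at most $d$, it has rank exactly $d$, and $\Gamma^+$ has rank one. Write $\Gamma^+=w_{k+2}\,\hat p^+\otimes\hat q^+$ with $\one\hat p^+=\one\hat q^+=1$. Define $c_{k+1}$ and $\theta_{k+1}$ by \eqref{eq:weights}, and define $p_{k+2}$ by the move $i$. Applying $\one$ on one or both sides of the last display gives $c_{k+1}=\|q'\|^{-2}+O(\delta)$ and
\[
\hat p^+=(1-\theta_{k+1})\hat p+\theta_{k+1}g_i+O(\eta\delta),\qquad
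\hat q^+=(1-\theta_k)\hat q+\theta_kY_j+O(\eta\delta).
\]
For both $l=k$ and $l=k+1$, we have $c_l=|z_l|^{-2}+O(M\delta)\in[1/2,2N]$. Hence $w_{k+1},w_{k+2}\in[1/2,2N]$, and both weights are at least $\eta/(4N)$. The distances $\|\hat p^+-p_{k+2}\|$ and $\|\hat q^+-q_{k+2}\|$ are then at most $(1-\eta/(4N))M\delta+O(\eta\delta)$. For large $M$, this restores \eqref{eq:region}.

Choosing $\delta$ small now proves (i). The first claim of (ii) follows from \eqref{eq:last} and \eqref{eq:features}. For the loss, take $L_*=\|K_1\|^2-\|K\|^2$. Then
\[
\lambda^{-2}L_t=L_*+\|\Delta\|^2-2\ip{K_1}{\Delta},
\]
while $\Delta=w_k\,p_k\otimes q_k+O(M\delta)$ and $\ip{K_1}{p_k\otimes q_k}=1+O(\delta)$. The expansion in Step 3, applied to $K$, shows that its $d$-th singular value is that of the $m\times n$ all-ones matrix's leading component, namely $\sqrt{mn}$, up to $O(\delta)$. The statement about the features follows from \eqref{eq:features}.

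\paragraph{Step 7: nearby laws.}
Fix $M$, $\delta$ and $\lambda$. Identify the centered spaces of a nearby law with the present ones by isometries depending continuously on the law. The operator $K$ and the standardized features then vary continuously. For each fixed selection of split features allowed above, $H_1$, $H_2$ and all stump scores are continuous in these data, in $Z$, and in $\eta\in[0,1/2]$. The union of the sets \eqref{eq:region} over all mixed strategies is compact. On a small enough neighborhood of the law, these quantities and the normalized loss therefore change by at most $\varepsilon$, uniformly. Such changes are absorbed by the error terms in Steps 4--6, so the conclusions hold throughout that neighborhood.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Let $\tau>0$ be a sufficiently small absolute constant. Label the strategies by $\mathbb Z_6$. The $X$-player has rows $1,3,5$ and the $Y$-player has columns $0,2,4$. Take
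\[
A=\begin{pmatrix}6\tau&\tau&-1\\-1&2\tau&3\tau\\5\tau&-1&4\tau\end{pmatrix},\qquad
B=\begin{pmatrix}0&\tau&-1\\-1&2\tau&3\tau\\5\tau&-1&4\tau\end{pmatrix}.
\]
Since $\rank(A-B)=1$, Theorem~\ref{thm:simulation} applies with $d=2$. We use $\zeta=\tau/4$, $p_0=[1]$ and $q_0=[0]$. Then $c_k,w_k\in[1/2,6]$, so $\theta_k\ge\eta/12$ and $\theta_k/(1-\theta_k)\le24\eta$. Consequently,
\begin{equation}\label{eq:speed}
e^{-24\eta}\le1-\theta_k\le e^{-\eta/12}.
\end{equation}

Let $\omega_i$ be the current probability of strategy $i$ in its owner's mixed strategy. Against a pure strategy $j$, the responses $j+1$, $j-1$ and $j+3$ earn $\nu_j+\tau$, $\nu_j$ and $-1$ respectively, for some $\nu_j\in[0,5\tau]$. Up to a term common to all of a player's strategies, the payoff of $i$ is therefore
\[
S_i=\tau\omega_{i-1}-(1+\nu_{i+3})\,\omega_{i+3}.
\]

\paragraph{Step 1: the play circulates.}
Call a state an \emph{$i$-start} if $\omega_i\ge1-3\tau$, $\omega_{i-1}\ge1-3\tau$ and $\omega_{i+3}\le\tau/4$. The initial state is a $1$-start. From an $i$-start, define \emph{phase $i$} to last until just before strategy $i+2$ is first played. We show that the phase is finite and ends at an $(i+1)$-start.

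Whenever $\omega_i\ge1-3\tau$ and $\omega_{i+3}\le\tau/4$, we have
\[
S_{i+1}-S_{i+3}\ge1-10\tau>\zeta,\qquad
S_i-S_{i-2}\ge\tau(1-\omega_{i+3})-(1+6\tau)\omega_{i+3}\ge\tau/2>\zeta .
\]
Thus neither $i+3$ nor $i-2$ is played. By induction, throughout the phase the owner of $i$ plays only $i$, the opponent plays only $i\pm1$, and both inequalities on $\omega_i$ and $\omega_{i+3}$ persist.

If the phase never ended, then $\omega_i\to1$ and $S_{i+1}-S_{i-1}\to\tau$. The opponent would eventually play only $i+1$, giving $\omega_{i+1}\to1$ and $S_{i+2}-S_i\to\tau>\zeta$. This would force $i+2$ to be played, a contradiction.

At the end of the phase, $S_{i+2}\ge S_i-\zeta$. Hence
\[
\omega_{i-1}\le\tau+(1+5\tau)\tau/4+\zeta\le2\tau,\qquad \omega_{i+1}\ge1-3\tau .
\]
Suppose the opponent moved $J$ times during the phase. Since $\omega_{i-1}$ fell from at least $1/2$ to at most $2\tau$, equation \eqref{eq:speed} gives $e^{-24\eta J}\le4\tau$. For small $\tau$ this implies $J\ge2$, so the owner of $i$ moved at least $J-1\ge J/2$ times. None of those moves was $i-2$. Therefore
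\[
\omega_{i+4}=\omega_{i-2}\le3\tau\,e^{-\eta J/24}\le3\tau(4\tau)^{1/576}\le\tau/4
\]
for small $\tau$. The final state is an $(i+1)$-start.

For odd $i$, phase $i$ begins just before a move of the $Y$-player, and hence at an even state $k=2t$. There, $p_k$ puts mass at least $1-3\tau$ on $i$. Each of the three rows recurs in this way. Theorem~\ref{thm:simulation}(ii) now proves claim (i).

\paragraph{Step 2: the loss oscillates.}
At every state, one mixed strategy is within $O(\tau)$ of a pure strategy, and the other puts mass $1-O(\tau)$ on two strategies. It follows that
\[
c_k,w_k\in[1-O(\tau),\,2+O(\tau)],\qquad\theta_k\le2/3+O(\tau).
\]
Put $\gamma_k=|p_k|^2|q_k|^2$. At the start of an odd phase $i$, we have $\gamma_k=1-O(\tau)$, and so
\[
w_k^2\gamma_k-2w_k\ge-1/\gamma_k=-1-O(\tau).
\]
Consider the first move in this phase after which $\omega_{i+1}\ge1/4$. The bound on $\theta_k$ gives $\omega_{i+1}\le3/4+O(\tau)$ at that point. The phase therefore cannot end there, and the $X$-player plays $i$ again. At the resulting even state, $\gamma_k\le5/8+O(\tau)$. By convexity in $w_k$,
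\[
w_k^2\gamma_k-2w_k\le\max\{5/8-2,\ 5/2-4\}+O(\tau)=-11/8+O(\tau).
\]
Both kinds of state recur infinitely often. Theorem~\ref{thm:simulation}(ii) gives
\[
\limsup_tL_t-\liminf_tL_t\ge\bigl(3/8-O(\tau)\bigr)\lambda^2 .
\]
Finally, $\sigma_2^2=(9+O(\tau))\lambda^2$ and $(3/8)/9>1/25$, which proves claim (ii).
\end{proof}

\end{document}
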